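# Exact Hilbert space geometry of GUE-perturbed Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the quantum metric of an $N\times N$ Hamiltonian perturbed by two independent matrices from the Gaussian Unitary Ensemble (GUE), averaged over eigenstates and over the ensemble. The formula is exact for every $N$ and every unperturbed Hamiltonian. We apply it to an integrable point whose levels are independent, with a common positive, smooth and rapidly decreasing density. The conical defect, previously derived for $N=2$ and seen numerically at large $N$, is proved for every $N\ge2$. As $N\to\infty$ we find the metric and its curvature at every scale of the coupling $r$, including a closed form at the localization transition. The non-ergodic extended phase is not spherical throughout: its curvature changes sign at $r\propto N^{-1/4}$, and the negatively curved region asymptotically cancels the angular defect of the cone.

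***Introduction.*** The quantum geometric tensor (QGT) measures how far eigenstates move when the parameters of a Hamiltonian change [1]. It is dominated by small energy differences, which makes it a sensitive test of quantum chaos [2]. For invariant Gaussian ensembles, its statistics and those of the fidelity susceptibility were studied in Refs. [3–5].

Sharipov, Tiutiakina, Gorsky, Gritsev and Polkovnikov [6] considered the surface that the averaged QGT defines on a plane of GUE perturbations. Around a GUE Hamiltonian they found a hemisphere. Around a diagonal Hamiltonian with independent Gaussian levels, which gives the Rosenzweig–Porter (RP) model, they solved the case $N=2$ and found a cone. Their large-$N$ results for this model are numerical. They indicate a cone in the localized phase and a sphere in the ergodic phase. The non-ergodic extended (NEE) phase [7] between them was described as spherical or nearly so.

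Several related results are known. Gill, Kim, Pal and Pal [8] extended the study to $\beta$-ensembles, with exact $2\times2$ formulas and numerical or approximate results for large matrices. Skvortsov, Amini and Kravtsov [9] obtained the scaling of the typical fidelity susceptibility of the RP model under a local drive. Multiple-integral formulas for the two-level correlation function are given in Refs. [10–12]. The angular component of the metric is an inverse moment of that function, whereas the definition of the radial component also involves the eigenvectors.

In this Letter we express both components through a single positive integral, for any $N$ and any unperturbed Hamiltonian. For independent levels with a positive Schwartz density, we then derive the asymptotics of this integral and of its first two derivatives. This proves the conical and spherical regimes of Ref. [6] and determines the crossovers. It also shows that the NEE phase has two parts, with curvatures of opposite sign. All proofs are in the Supplemental Material.

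***Quantum Geometric Tensor.*** Let $N\ge2$ and
$$H=H_0+r\cos\phi\,H_1+r\sin\phi\,H_2 ,\tag{1}$$
where $H_1,H_2$ are independent Hermitian matrices with density proportional to $e^{-N\operatorname{Tr}H_a^2/2}$. With $H|n\rangle=E_n|n\rangle$, the averaged metric of Ref. [6] is
$$\overline G_{\alpha\beta}=\frac1N\,\mathbb E\sum_{m\ne n}\frac{\langle n|\partial_\alpha H|m\rangle\langle m|\partial_\beta H|n\rangle}{(E_n-E_m)^2}.\tag{2}$$
Throughout, $r>0$ and
$$s=r^2,\qquad D=s\,\partial_s\ \ (\text{at fixed }N),\qquad F_N(s)=\overline G_{\phi\phi}.$$

***Geometry of a GUE Perturbation.*** We first make no assumption on the unperturbed spectrum.

**Theorem 1.** *Let $H_0$ be Hermitian with eigenvalues $a_1,\dots,a_N$. Then*
$$\overline G_{r\phi}=0,\qquad \overline G_{rr}=F_N'(s),\tag{3}$$
$$F_N(s)=\frac4{\pi s}\,\mathbb E\int_{\mathbb R}dx\int_0^\infty d\eta\;\eta^2\left(\sum_{k=1}^N\frac{\xi_k}{(x-a_k)^2+\eta^2}-\frac Ns\right)_{+}-1.\tag{4}$$
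*Here $\xi_k$ are independent exponential variables of mean one, and $u_+=\max(u,0)$. Both identities remain true after averaging over any random $H_0$ independent of $H_1,H_2$.*

For $H_0=0$ the integral is elementary and gives
$$F_N=\frac{1}{2N}\,\mathbb E\Big(\sum_k\xi_k\Big)^2-1=\frac{N-1}2.$$
Both pairs of exact components in Ref. [6], for the hemisphere and for $N=2$, satisfy Eq. (3). That identity is analogous to Struwe's Gaussian monotonicity formula for harmonic maps [13]. We prove it directly.

***Curvature by embedding.*** Suppose $H_0$ is not a multiple of the identity, so that $\overline G_{rr}>0$. The line element is $d\ell^2=F'dr^2+F\,d\phi^2$ with $F=F_N$. A circle of constant $r$ has length $2\pi R$, where $R=\sqrt F$, and along a radial line
$$\alpha\equiv\frac{dR}{d\ell}=\sqrt{\frac{DF}{F}} .$$
Where $\alpha\le1$, the metric is that of a surface of revolution whose tangent cone has half-angle $\arcsin\alpha$. The Gaussian curvature, $-R^{-1}d^2R/d\ell^2$, and its integral are
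$$K[F]=\frac{(DF)^2-F\,D^2F}{F^2\,DF},\qquad \int_{r_1<r<r_2}K\,dA=2\pi\,[\alpha(r_1)-\alpha(r_2)].\tag{5}$$

***Geometry of Integrability Breaking.*** From now on $H_0=\operatorname{diag}(a_k)$, and the $a_k$ are independent with a fixed, strictly positive density $\rho$ of Schwartz class. The model of Ref. [6] is the standard Gaussian case. Constants in error bounds depend only on $\rho$ unless stated otherwise.

Define
$$\psi(\beta)=\frac{\beta^2}3+\frac{\sqrt\pi}2\,\beta\;{}_1F_1\!\left(-\tfrac12;2;-\tfrac{\beta^2}4\right),\qquad 
\mathcal F(\lambda)=\int\rho(x)\,\psi\big(\pi\rho(x)\sqrt\lambda\big)\,dx .\tag{6}$$
With $h(x)=\mathrm{PV}\!\int\rho(a)\,da/(x-a)$, set
$$c_0=\frac{2\pi^2}3\int\rho^3,\qquad c_1=\frac{4\pi^2}3\int\rho^3h' .$$
Both constants are positive. For the standard Gaussian, $c_0=\pi/(3\sqrt3)$ and $c_1=\pi/(2\sqrt3)$.

**Theorem 2.** *For such $\rho$ there is $s_0>0$ such that, for all $N\ge2$, $0<s\le s_0$ and $j=0,1,2$,*
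$$D^j\Big[F_N(s)-\big(1-\tfrac1N\big)\mathcal F(Ns)+c_1Ns^2\Big]=O(s+Ns^3).\tag{7}$$

This one estimate covers the localized phase, the critical window $r\asymp N^{-1/2}$ and the NEE phase. Expanding $\psi$ at zero gives, for small $r\sqrt N$ and uniformly in $N\ge2$,
$$d\ell^2=\frac{\pi^{3/2}}4\,\frac{N-1}{\sqrt N}\Big(\int\rho^2\Big)\left(\frac{dr^2}r+2r\,d\phi^2\right)\big(1+O(r\sqrt N)\big).\tag{8}$$
Thus $\alpha\to1/\sqrt2$ as $r\to0$. The integrable point is the tip of a cone with opening angle $\pi/2$, independently of $N$ and $\rho$. For Gaussian levels the prefactor is $\pi(N-1)/(8\sqrt N)$, which reduces to that of Ref. [6] at $N=2$.

The curvature away from the tip is governed by the subleading terms of Eq. (7).

**Theorem 3.** *With $\rho$ as above, let $N\to\infty$ and $r\to0$, and put $\lambda=Nr^2$.*

*(i) If $\lambda$ stays bounded, then $K[F_N]=(1+o(1))K_*(\lambda)$, where $K_*=K[\mathcal F]$. The function $K_*$ is strictly negative on $(0,\infty)$, and*
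$$K_*(0^+)=-\frac{2\int\rho^3}{3\pi(\int\rho^2)^2}.$$

*(ii) If $\lambda\to\infty$, then $\overline G_{rr}\sim\overline G_{\phi\phi}/r^2\sim c_0N$, and*
$$K[F_N]=\frac{c_1+o(1)}{c_0^2\,N}-\frac{1+o(1)}{c_0^2\,N^2r^4}.\tag{9}$$

Part (ii) identifies the plateau of the two components seen in Ref. [6]. Along this plateau, however, the curvature changes from negative to positive at
$$r_c\sim(c_1N)^{-1/4}.$$
Since $\alpha\to1$ on the plateau, Eq. (5) gives
$$\int_{0<r<r_c}K\,dA\longrightarrow-2\pi\Big(1-\frac1{\sqrt2}\Big).\tag{10}$$
This is minus the angular defect of the cone.

***Geometry of the Ergodic Regime.*** It remains to treat couplings that do not tend to zero. Let $p_s$ be the density of the free convolution of $\rho$ with the semicircle law of variance $s$. This is the limiting density of states of $H$.

**Theorem 4.** *Let $\rho$ be as above and $j=0,1,2$.*

*(i) As $N\to\infty$, $D^jF_N/N\to D^jf$ locally uniformly in $s\in(0,\infty)$, where*
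$$f(s)=\frac{2\pi^2}3\,s\int p_s^3,\qquad f'>0 .\tag{11}$$
*Consequently $NK[F_N]\to K[f]$.*

*(ii) For all $N\ge2$ and $s\ge1$,*
$$D^j\left[F_N(s)-\frac{N-1}2+\frac{N(N-1)}{2(N+1)}\,\frac{\operatorname{Var}\rho}{s}\right]=O(Ns^{-3/2}).\tag{12}$$
*Consequently $K[F_N]=\frac2{N-1}(1+O(1/r))$ for large $r$, uniformly in $N$.*

Up to normalization, $\int p_s^3$ is Voiculescu's free Fisher information [14]. Part (ii) recovers the curvature of the GUE hemisphere.

For standard Gaussian levels and $r=N^{(1-\gamma)/2}$, Theorems 3 and 4 give four regimes as $N\to\infty$.

| Range | Phase | Leading curvature |
|---|---|---|
| $\gamma>2$ | localized | $-4/(3\sqrt3\,\pi)$ |
| $3/2<\gamma<2$ | NEE | $-(27/\pi^2)\,N^{2\gamma-4}$ |
| $1<\gamma<3/2$ | NEE | $9\sqrt3/(2\pi N)$ |
| $\gamma<1$ | ergodic | $2/N$ |

***Conclusions and Outlook.*** For GUE perturbations, the averaged geometry is fixed by one function, given exactly by Eq. (4). In the RP model considered here, the surface has a conical tip for every $N\ge2$. At large $N$ the tip is surrounded by a negatively curved region that extends to $\gamma=3/2$. The sign change there is a property of the averaged metric, and we do not claim a further localization transition.

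Our proofs use unitary symmetry and Gaussian perturbations. It would be interesting to know whether the sign change persists for local perturbations of many-body integrable systems.

# Supplemental Material

## Appendix A: Relation between the QGT components

Here we prove Eq. (3) for deterministic $H_0$. The matrices $V=\cos\phi\,H_1+\sin\phi\,H_2$ and $\partial_\phi V$ are independent GUE matrices. Write $H=H_0+W$, where $W=rV$ has entries of variance $t=s/N$. Define
$$g_H[A]=\sum_{m\ne n}\frac{|\langle n|A|m\rangle|^2}{(E_n-E_m)^2},\qquad \sigma(H)=\sum_{m\ne n}\frac1{(E_n-E_m)^2},\qquad S(t)=\mathbb E\,\sigma(H).$$
Let $\Delta(E)=\prod_{n<m}(E_n-E_m)$. Diagonalization has Jacobian proportional to $\Delta^2$, and $\sigma\Delta^2$ is a polynomial. Hence all these averages are finite.

### 1. $\overline G_{r\phi}$ and $\overline G_{\phi\phi}$ components

Averaging over $\partial_\phi V$ at fixed $H$ gives
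$$\overline G_{r\phi}=0,\qquad F_N=tS(t)/N.\tag{A1}$$

### 2. $\overline G_{rr}$ component

Give the Hermitian matrices the inner product $\operatorname{Tr}AB$. The trace of the quadratic form $g_H$ is then $\sigma$. The Gaussian density $\omega$ of $H$ satisfies $\partial_t\omega=\frac12\operatorname{tr}\nabla^2\omega$, and contracting its Hessian with $g_H$ gives
$$g_H:\nabla^2\omega=\big(t^{-2}g_H[W]-t^{-1}\sigma\big)\,\omega .\tag{A2}$$
In the integral of the left side over $H$, we may replace $\omega$ by its average $\bar\omega$ over unitary conjugations. This is a symmetric Schwartz function of $E$.

By second-order perturbation theory, its Hessian has the eigenvalue $(\partial_n\bar\omega-\partial_m\bar\omega)/(E_n-E_m)$ on the two real off-diagonal directions of the pair $(n,m)$. Therefore
$$g_H:\nabla^2\bar\omega=\sum_{m\ne n}\frac{\partial_n\bar\omega-\partial_m\bar\omega}{(E_n-E_m)^3}=-\tfrac12\nabla_E\sigma\cdot\nabla_E\bar\omega,\qquad 
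\operatorname{div}_E(\Delta^2\nabla_E\bar\omega)=2\Delta^2\partial_t\bar\omega .$$
Since $\sigma\Delta^2$ is a polynomial, $\int\operatorname{div}_E(\sigma\Delta^2\nabla_E\bar\omega)\,dE=0$. It follows that the left side of (A2) integrates to $S'(t)$. Thus $\mathbb E\,g_H[W]=tS+t^2S'$, and
$$\overline G_{rr}=\frac{\mathbb E\,g_H[W]}{Ns}=\frac{(tS)'}{N^2}=F_N'(s).$$

## Appendix B: Calculation of the metric for arbitrary $N$

Assume first that the $a_k$ are distinct. Write $d_{kj}=a_k-a_j$ and $c_{kj}=(a_k+a_j)/2$.

### 1. A rational identity

The expression
$$Q_{kj}(a;y)=\frac{\Delta(a)}{d_{kj}}\prod_{l\ne k,j}\frac{(c_{kj}-a_l)^2+y}{d_{kl}\,d_{jl}}$$
is a polynomial that depends on $a_k,a_j$ only through $c_{kj}$. We claim that
$$\Delta(a)\left[\sum_k\prod_{j\ne k}\Big(1+\frac{u^2+y}{d_{kj}(d_{kj}+2u)}\Big)-N\right]=(u^2+y)\sum_{k\ne j}\frac{Q_{kj}(a;y)}{d_{kj}+2u}.\tag{B1}$$

Fix $u\ne0$ and $y$. Both sides are antisymmetric rational functions of $a$, of degree at most $\binom N2-2$. Their only poles are simple and lie on the distinct hyperplanes $d_{kj}=-2u$. On such a hyperplane, $d_{kl}+2u=d_{jl}$ and $d_{kl}+u=c_{kj}-a_l$, so the residues agree. The difference of the two sides is therefore an antisymmetric polynomial of degree less than $\binom N2$, and it vanishes.

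Divide (B1) by $u^2+y$, set $u=i\varepsilon$, let $y\to\varepsilon^2$ and take real parts. Pairing $(k,j)$ with $(j,k)$ on the left, we get
$$\Delta(a)\sum_{k\ne j}\frac1{d_{kj}^2+4\varepsilon^2}=\sum_{k\ne j}\frac{d_{kj}}{d_{kj}^2+4\varepsilon^2}\,Q_{kj}(a;\varepsilon^2).\tag{B2}$$

### 2. The GUE average

By the Harish-Chandra–Itzykson–Zuber formula [12,15], the unordered eigenvalues of $H$ have density
$$\frac{\Delta(E)}{N!\,\Delta(a)}\det\Big[(2\pi t)^{-1/2}e^{-(E_n-a_k)^2/2t}\Big].$$
For bounded symmetric $\Phi$ this says
$$\mathbb E\,\Phi(E)=\frac{\mathbb E[(\Phi\Delta)(a+B)]}{\Delta(a)},$$
where the $B_k$ are independent centered Gaussians of variance $t$.

Apply this to (B2). The difference $B_k-B_j$ is independent of $Q_{kj}(a+B;\varepsilon^2)$. Let $U,Y$ be independent centered Gaussians of variance $t/2$. As $\varepsilon\to0$ we obtain
$$S(t)=\frac1{\Delta(a)}\sum_{k\ne j}\Big(\mathrm{PV}\,\mathbb E\frac1{d_{kj}+2U}\Big)\,\mathbb E\,Q_{kj}(a+B;0).\tag{B3}$$

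Next, $2i\eta\,Q_{12}(a;\eta^2)=\Delta(c_{12}+i\eta,c_{12}-i\eta,a_3,\dots,a_N)$. The polynomial $\Delta$ is harmonic, so
$$\Big(\tfrac12\partial_{c_{12}}^2+\sum_{l\ge3}\partial_{a_l}^2\Big)(\eta Q_{12})=\tfrac12\partial_\eta^2(\eta Q_{12}).$$
Averaging this polynomial over $a\to a+B$ is thus the same as averaging it over $\eta\to\eta+Y$. Differentiate at $\eta=0$ and integrate by parts in $Y$. For every pair this gives
$$\mathbb E\,Q_{kj}(a+B;0)=\frac2t\,\mathbb E\big[Y^2Q_{kj}(a;Y^2)\big].$$

Insert this in (B3) and use (B1) with $u=U$ and $y=Y^2$. Since $\mathbb E[Y^2/(U^2+Y^2)]=1/2$,
$$S(t)+\frac Nt=\frac2t\sum_k\mathrm{PV}\,\mathbb E\left[\frac{Y^2}{U^2+Y^2}\prod_{j\ne k}\Big(1+\frac{U^2+Y^2}{d_{kj}(d_{kj}+2U)}\Big)\right].$$
The principal value is taken in $U$ at fixed $Y$. In the $k$th term put $x=a_k+U$ and $\eta=|Y|$. With $L_j=(x-a_j)^2+\eta^2$, we find
$$S(t)+\frac Nt=\frac4{\pi t^2}\int_0^\infty\eta^2d\eta\;\mathrm{PV}\!\int dx\sum_k\frac{e^{-L_k/t}}{L_k}\prod_{j\ne k}\frac{L_j}{L_j-L_k}.\tag{B4}$$

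For distinct $L_k$, partial fractions in the Laplace transform show that $T=\sum_k\xi_k/L_k$ has density
$$\sum_kL_ke^{-L_kT}\prod_{j\ne k}\frac{L_j}{L_j-L_k}.$$
The sum in (B4) is therefore $\mathbb E(T-1/t)_+$, and its poles cancel. Together with (A1), this proves Eq. (4).

Both sides of Eq. (4) are continuous in $a$ by dominated convergence. On the right we use that $\eta^2T\le\sum\xi_k$, and that $T>1/t$ forces $|x+i\eta|\le\max|a_k|+(t\sum\xi_k)^{1/2}$. Hence coinciding levels are allowed.

### 3. Large coupling and random $H_0$

As $r\to\infty$, the density of $H/r=V+H_0/r$ converges to that of $V$ under a fixed Gaussian bound. Hence $F_N$ tends to its value at $H_0=0$, which is $(N-1)/2$. In particular $\mathbb E\,\sigma(V)=N^2(N-1)/2$.

Off the diagonal, $r\langle n|V|m\rangle=-\langle n|H_0|m\rangle$. The same domination, followed by the Haar average over the eigenvectors of $V$, gives
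$$s^2F_N'(s)=\frac1N\,\mathbb E\,g_{V+H_0/r}[H_0]\longrightarrow\frac{N}{2(N+1)}\Big(\operatorname{Tr}H_0^2-\frac{(\operatorname{Tr}H_0)^2}N\Big).\tag{B5}$$

Since $F_N'\ge0$, we also have $0\le F_N\le(N-1)/2$ for every $H_0$. For $t>t_0>0$, the function $S(t)$ of $H_0$ is the heat evolution of the bounded function $S(t_0)$. Its $t$-derivatives are thus bounded uniformly in $H_0$, locally in $t$. We may average over $H_0$ and differentiate, which completes the proof of Theorem 1.

## Appendix C: Integrability breaking metric

We prove Theorem 2. Put $\theta=1/t$, so that $D=-\theta\partial_\theta$.

### 1. Contour representation

For a single level, $\iint\eta^2\,\mathbb E(\xi_k/L_k-\theta)_+\,dx\,d\eta=\pi/(4\theta)$. So Eq. (4) reads $F_N=4J(\theta)/(\pi s)$, where
$$J(\theta)=\iint\eta^2\,\mathbb E\Big[(T-\theta)_+-\sum_k(\xi_k/L_k-\theta)_+\Big]dx\,d\eta .$$
The bracket is nonnegative. For $\operatorname{Re}\zeta>0$, define $\rho_\zeta$ by its Fourier transform $e^{-\zeta|k|}\hat\rho(k)$. Set
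$$u=\frac{\pi q\,\rho_\zeta(x)}{\zeta}=q\int\frac{\rho(a)\,da}{(x-a)^2+\zeta^2},\qquad P_N(u)=(1-u)^N-1+Nu .$$
The Laplace transform of $(T-\theta)_+$ in $\theta$ is $(e^{-qT}-1+qT)/q^2$. By independence, the averaged bracket has Laplace transform $q^{-2}P_N(u)$, evaluated at $\zeta=\sqrt{\eta^2+q}$.

Let $\mathcal C$ be the upward contour made of the arc $|q|=t$, $|\arg q|\le3\pi/4$, and the two rays $\arg q=\pm3\pi/4$, $|q|\ge t$. Put $\zeta_0=As+2\sqrt t$, with a constant $A$ to be fixed below. Let $\Gamma_q$ run radially from $\sqrt q$ to the circle $|\zeta|=\zeta_0$, and then along the short arc to $\zeta_0$. With principal square roots, define
$$\mathcal L[\Phi]=\frac1{2\pi i}\int_{\mathcal C}\frac{e^{q\theta}\,dq}{q^2}\int_{\Gamma_q}\zeta\sqrt{\zeta^2-q}\;\Phi(q,\zeta)\,d\zeta .$$
We claim that
$$J(\theta)=\int\mathcal L[P_N(u)]\,dx .\tag{C1}$$

Insert the weight $e^{-\varepsilon\eta^2}$ in $J$, which makes it bounded and continuous in $\theta$. Its Laplace transform is analytic in $|\arg q|<\pi$ and grows at most polynomially to the right of $\mathcal C$. Indeed, $P_N$ has no constant or linear term, and $\rho_\zeta$ is bounded in $L^2\cap L^\infty$. We may therefore invert along $\mathcal C$: divide by a high power of $q$, deform the Bromwich line, and differentiate in $\theta$.

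In the variable $\zeta^2$, deform the ray $q+[0,\infty)$ into the image of $\Gamma_q$ followed by $[\zeta_0^2,\infty)$. The deformation stays in the sector between the arguments $0$ and $\arg q$, and crosses no cut.

The part $\zeta\ge\zeta_0$ is holomorphic in $q$ to the left of $\mathcal C$, with polynomial growth. This holds because $\zeta_0^2>t$ and $q^{-2}P_N(u)$ is a polynomial in $q$ at fixed $\zeta$. Closing $\mathcal C$ to the left shows that this part contributes zero. Letting $\varepsilon\to0$, by monotone and dominated convergence, proves (C1).

Contours built from one value of $s$ give (C1) for every $\theta>0$. We may thus keep them fixed when applying $D$.

### 2. Uniform estimates

Write $Nu=y_0+y_1$, with $y_0=\pi Nq\rho(x)/\zeta$. We have $\widehat{h'}=\pi|k|\hat\rho$. Taylor expansion of $e^{-\zeta|k|}$ gives, in both the $L^2(dx)$ and $L^\infty(dx)$ norms,
$$\|Nu\|+\|y_0\|\le\frac{CN|q|}{|\zeta|},\qquad\|y_1\|\le CN|q|,\qquad\|y_1+Nqh'\|\le CN|q||\zeta| .\tag{C2}$$

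Let $X=|q|/t\ge1$, so that $N|q|=sX$. Every point of $\Gamma_q$ falls under one of two cases.

- $|\zeta|\ge\zeta_0$. Then $N|u|+|y_0|\le CX/A$.
- $\arg\zeta=\frac12\arg q$ and $|\zeta|^2\ge|q|$. Then $\operatorname{Re}y_0\ge0$ and $|y_1|+N|u|^2\le CsX$.

Choose $A$ large and $s_0$ small, and use $|1-z|\le e^{-\operatorname{Re}z+|z|^2/2}$. In both cases, for $0\le p\le1$ and $0\le n\le N$,
$$|1-pu|^n,\quad|e^{-pNu}|,\quad|e^{-py_0}|,\quad|e^{-y_0-py_1}|\ \le\ e^{X/8}.\tag{C3}$$

On $\Gamma_q$ we have $\sqrt t\le|\zeta|\le\zeta_0\sqrt X$ and $|\zeta^2-q|\le2X|\zeta|^2$. Its length is at most $C\zeta_0\sqrt X$. On $\mathcal C$ we have $|D^j(e^{q\theta}/s)|\le Ce^{-X/2}/s$ for $j\le2$. Consequently, for $\Phi$ independent of $\theta$,
$$\int|\Phi|\,dx\le b\,Xe^{X/4}\frac{|q|^2}{|\zeta|^2}\quad\Longrightarrow\quad\Big|D^j\Big(\frac1s\int\mathcal L[\Phi]\,dx\Big)\Big|\le\frac{Cb\,\zeta_0}N .\tag{C4}$$

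We make two replacements in (C1), using $P(y)=e^{-y}-1+y$. The first rests on the identity
$$P_N(u)-\big(1-\tfrac1N\big)P(Nu)=Nu^2\int_0^1p\,e^{-N(1-p)u}\big[1-(1-pu)^{N-1}\big]dp .$$
It follows by differentiating $(1-pu)^Ne^{-N(1-p)u}$ in $p$ and using Taylor's formula for $P$. By (C3), its modulus is at most $2N|u|^2\min(1,N|u|)\,e^{X/4}$. Since $N|u|\le CXN\sqrt t$, we can apply (C4) with $b=CN\min(1,N\sqrt t)$. The resulting error is
$$O\big(\zeta_0\min(1,N\sqrt t)\big)=O(s).$$

For the second replacement, Taylor's formula and (C3) give
$$|P(y_0+y_1)-P(y_0)+Nqh'P'(y_0)|\le e^{X/8}\big(|y_1|^2+|y_0|\,|y_1+Nqh'|\big).$$
By (C2), the $x$-integral of this is at most $CN^2|q|^2e^{X/8}$. Now (C4) applies with $b=CN^2\zeta_0^2$, and the error is $O(N\zeta_0^3)=O(s+Ns^3)$.

We conclude that
$$F_N=\big(1-\tfrac1N\big)\frac4{\pi s}\int\mathcal L\big[P(y_0)-Nqh'P'(y_0)\big]dx+O(s+Ns^3),\tag{C5}$$
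with the same error bound after applying $D$ or $D^2$.

### 3. The crossover function

Let $(b)_n$ denote the rising factorial. For integer $n\ge2$ and complex $k$,
$$\mathcal L[q^n\zeta^{-k}]=\frac{\sqrt\pi}4\,\frac{\big(\frac{k+1}2-n\big)_{n-2}}{\Gamma(k/2)}\;\theta^{(k-1)/2-n}.\tag{C6}$$
For $\operatorname{Re}k>3$, restore the part $\zeta\ge\zeta_0$, which again contributes zero. The inner integral becomes $q^n$ times
$$\int_0^\infty\frac{\eta^2\,d\eta}{(\eta^2+q)^{k/2}}=\frac{\sqrt\pi\,\Gamma(\frac{k-3}2)}{4\,\Gamma(k/2)}\,q^{(3-k)/2},$$
and Hankel's formula for $1/\Gamma$ gives (C6). Both sides of (C6) are entire in $k$, so it holds for all $k$.

Expand $P(y_0)$ in powers of $y_0$. Termwise integration is allowed because $|y_0|\le X/8+CN\sqrt{|q|}$ on $\Gamma_q$. With $\beta=\pi\rho(x)\sqrt{Ns}$,
$$\frac4{\pi s}\mathcal L[P(y_0)]=\rho\,\sqrt\pi\sum_{n\ge2}\frac{(-1)^n\big(\frac{1-n}2\big)_{n-2}}{n!\,\Gamma(n/2)}\,\beta^{n-1}=\rho\,\psi(\beta).$$
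To check the last equality, note that the odd terms with $n\ge5$ vanish and that $n=3$ gives $\beta^2/3$. For $n=2m+2$ use
$$(-m-\tfrac12)_{2m}=(-1)^m(\tfrac32)_m(-\tfrac12)_m,\qquad(2m+2)!=2\cdot4^m(\tfrac32)_m(2)_m .$$

For the second term of (C5), use $P'(y)=y-P(y)$, $\mathcal L[q\Phi]=\partial_\theta\mathcal L[\Phi]$ and $\mathcal L[q^2/\zeta]=t^2/4$. These give
$$\frac4{\pi s}\mathcal L[-Nqh'P'(y_0)]=-s\,\rho h'\,(1+\psi+D\psi).\tag{C7}$$

The standard expansion [16]
$${}_1F_1(-\tfrac12;2;-z)=\frac{4\sqrt z}{3\sqrt\pi}\Big(1+\frac3{4z}+O(z^{-2})\Big),\qquad z\to\infty,\ \ |\arg z|\le\frac\pi4,$$
yields
$$\psi(\beta)=\tfrac23\beta^2+1+O(\beta^{-2}).\tag{C8}$$
By Cauchy's estimates, (C8) may be differentiated. Hence every $D^j(\psi-\frac23\beta^2)$ is bounded on $\beta>0$.

The $x$-integral of (C7) is therefore $-c_1Ns^2+O(s)$, with the same error bound after applying $D$ or $D^2$. Its prefactor $1-1/N$ changes it by $O(s)$. This proves Theorem 2.

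## Appendix D: Curvature near the conical singularity

We prove Theorem 3. The singular-integral form of the multiplier $|k|$ gives
$$c_1=\frac{2\pi^2}3\iint\frac{(\rho(x)^3-\rho(y)^3)(\rho(x)-\rho(y))}{(x-y)^2}\,dx\,dy>0 .$$
For the standard Gaussian, $\int\rho^3=1/(2\sqrt3\pi)$, and Parseval's identity gives $\int\rho^3h'=\frac34\int\rho^3$.

### 1. Bounded $\lambda$

Let $w(z)={}_1F_1(-\frac12;2;-z)=e^{-z}\,{}_1F_1(\frac52;2;z)$, which is positive for $z\ge0$. By Kummer's equation, $y=zw'/w$ satisfies
$$zy'=z(\tfrac12-y)-y-y^2,\qquad y(0)=0,\quad y'(0)=\tfrac14 .$$
Suppose $y'$ had a first zero $z_1>0$. There $y>0$, so the equation forces $y<\frac12$. Differentiating it gives $z_1y''(z_1)=\frac12-y>0$, which is impossible at a first zero. Hence $y'>0$ everywhere.

It follows that the matrix
$$\begin{pmatrix}\Phi&D\Phi\\D\Phi&D^2\Phi\end{pmatrix}$$
is positive definite for $\Phi=\beta\,w(\beta^2/4)$. It is positive semidefinite for $\Phi=\beta^2$. Adding and integrating shows that it is positive definite for $\Phi=\mathcal F$. Since also $D\mathcal F>0$, Eq. (5) gives $K_*<0$.

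Near zero, $\mathcal F$ is a convergent series in $\sqrt\lambda$:
$$\mathcal F=b_1\sqrt\lambda+b_2\lambda+\cdots,\qquad b_1=\frac{\pi^{3/2}}2\int\rho^2,\qquad b_2=\frac{\pi^2}3\int\rho^3 .$$
Thus $\mathcal F D^2\mathcal F-(D\mathcal F)^2\sim b_1b_2\lambda^{3/2}/4$, and $K_*(0^+)=-b_2/(2b_1^2)$.

Fix a range $0<\lambda\le\Lambda$, and let constants depend on $\Lambda$. There $\mathcal F,D\mathcal F,D^2\mathcal F\asymp\sqrt\lambda$ and $\mathcal F D^2\mathcal F-(D\mathcal F)^2\asymp\lambda^{3/2}$. By Theorem 2,
$$D^j\big[F_N-(1-1/N)\mathcal F\big]=O(\lambda/N).$$
The numerator and denominator in Eq. (5) therefore have relative errors $O(1/N)$. This proves part (i).

### 2. Large $\lambda$

By (C8) and dominated convergence, $D^j(\mathcal F-c_0\lambda-1)\to0$ as $\lambda\to\infty$. Write $F_N=c_0\lambda+e$. For $s\to0$, Theorem 2 gives
$$D^j(e-1+c_1\lambda s)=o(1+\lambda s),\qquad j=0,1,2 .$$
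Since $1+\lambda s=o(\lambda)$, we have $F_N\sim DF_N\sim c_0\lambda$. Moreover,
$$F_ND^2F_N-(DF_N)^2=c_0\lambda\,(D-1)^2e+eD^2e-(De)^2=c_0\lambda\,\big[1-c_1\lambda s+o(1+\lambda s)\big].$$
Substitution in Eq. (5) proves part (ii).

## Appendix E: Metric in the ergodic regime

We prove Theorem 4. For a probability measure $\nu$ with $M=(\int|a|^{120}d\nu)^{1/120}<\infty$, define
$$\tau(z)=\int\frac{d\nu(a)}{|z-a|^2},\qquad\varphi_\nu(s)=\frac4{\pi s^2}\iint_{\eta>0}\eta^2\big(s\tau(x+i\eta)-1\big)_+dx\,d\eta .$$
Then Eq. (4) becomes
$$F_N+1=N\,\mathbb E\big[m^2\varphi_{\nu_N}(ms)\big],\qquad m=\frac1N\sum_k\xi_k,\qquad\nu_N=\frac{\sum_k\xi_k\delta_{a_k}}{\sum_k\xi_k}.\tag{E1}$$
The gamma variable $m$ is independent of $\nu_N$, and $\mathbb E m^2=1+1/N$. For $\nu=\nu_N$ we have $\mathbb E M^{120}=\int|a|^{120}\rho$.

### 1. Derivatives and bounds

Following Biane [17], let $v(x)=\inf\{\eta>0:s\tau(x+i\eta)\le1\}$. Put $\kappa(x)=\int|x+iv(x)-a|^{-4}d\nu(a)$, and read $v/\kappa$ as zero where $v=0$.

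Clearly $v\le\sqrt s$. Where $v>0$, Jensen's inequality gives $\kappa\ge s^{-2}$. Splitting $\tau$ at $|a|=|x|/2$ and using Markov's inequality gives
$$v(x)^2\le2s\,(2M/|x|)^{120}\qquad\text{for }|x|\ge3\sqrt s .\tag{E2}$$

Where $v>0$, implicit differentiation gives $D(v^2)=1/(s\kappa)$. Therefore
$$(1+D)\varphi_\nu=\frac4{\pi s^2}\iint_{s\tau>1}\eta^2=\frac4{3\pi s^2}\int v^3dx,\qquad(2+D)(1+D)\varphi_\nu=\frac2{\pi s^3}\int\frac v\kappa\,dx .\tag{E3}$$
Each of $\int_0^v\eta^2(s\tau-1)d\eta$, $v^3$ and $v/(s\kappa)$ is at most $sv$. Together with (E2), this justifies the differentiations and shows that
$$|D^j\varphi_\nu(s)|\le C(1+M/\sqrt s),\qquad j=0,1,2 .\tag{E4}$$

### 2. Coupling of order one

Let $s_N\to s>0$. Almost surely $m\to1$, $\nu_N\to\rho$ weakly, and $M$ converges. For $\nu=\rho$, the function $\tau(x+i\eta)$ decreases strictly from $\infty$ to $0$ as $\eta$ increases, so $v(x)>0$. Hence $v$ and $\kappa$, computed for $\nu_N$ at coupling $ms_N$, converge at every $x$.

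By (E2), (E3) and dominated convergence, $(D^j\varphi_{\nu_N})(ms_N)\to D^j\varphi_\rho(s)$. The bound (E4) gives uniform integrability in (E1). Thus $D^jF_N/N\to D^j\varphi_\rho$ locally uniformly.

To identify the limit, let
$$\mathcal H(z)=z+s\int\frac{\rho(a)\,da}{z-a},\qquad\chi(x)=\mathcal H(x+iv(x)).$$
Biane's theorem [17] states that $\chi$ is an increasing homeomorphism of $\mathbb R$ and that $p_s(\chi(x))=v(x)/(\pi s)$.

The function $\operatorname{Im}\mathcal H=\eta(1-s\tau)$ is harmonic and vanishes on the smooth curve $\eta=v(x)$. Apply Green's identity to it and to $\eta^3/6$ on the region $0<\eta<v(x)$. The terms at the bottom and at $|x|\to\infty$ vanish, because $\mathcal H'$ is bounded and $v\to0$. By the Cauchy–Riemann equations,
$$\iint\eta^2(s\tau-1)_+=\frac16\int v^3\chi'\,dx=\frac{\pi^3s^3}6\int p_s^3 .$$
Hence $\varphi_\rho=f$.

Combining this with (E3) gives
$$Df=\frac2{3\pi s^2}\int v^3(2-\chi')\,dx .$$
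On the curve, $|\mathcal H'-1|<s\tau=1$ and $\chi'=\mathcal H'\cdot(1+iv')$. So $1/\chi'=\operatorname{Re}(1/\mathcal H')>1/2$, and $Df>0$. This proves part (i).

### 3. Large coupling

We claim that, for every $\nu$,
$$\big|D^j\big[(1+D)\varphi_\nu-\tfrac12\big]\big|\le CM^3s^{-3/2},\qquad j=0,1 .\tag{E5}$$
By scaling it suffices to check this at $s=1$. By (E4) we may assume that $M$ is small.

First suppose that $\nu$ is supported in $[-L,L]$, with $L$ small. Translate it to have mean zero, and let $\mu_n$ be its moments. Put $\epsilon=s^{-1/2}$ and $z=\sqrt s\,Re^{i\vartheta}$, with $s$ near one. The boundary of $\{s\tau>1\}$ lies in $|R-1|\le2L\epsilon$, where $\tau$ decreases radially. It is the curve
$$R^2=1+\sum_{n\ge2}\mu_n\,U_n(\cos\vartheta)\,(\epsilon/R)^n,$$
where $U_n$ are the Chebyshev polynomials of the second kind.

By the analytic implicit function theorem, $R$ is analytic and bounded for complex $|\epsilon|\le c/L$, uniformly in $\vartheta$. Expanding it gives
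$$R^4=1+2\mu_2U_2\epsilon^2+2\mu_3U_3\epsilon^3+O(L^4\epsilon^4).$$
Orthogonality of the $U_n$ now yields
$$(1+D)\varphi_\nu=\frac1\pi\int_0^\pi R^4\sin^2\vartheta\,d\vartheta=\frac12+O(L^4\epsilon^4).\tag{E6}$$
Cauchy's estimate gives the same error bound after applying $D$.

For general $\nu$, take $L=M^{3/4}$ and move the mass outside $[-L,L]$ to the origin. This mass is at most $M^{30}$. Mark the new measure and its functions with a tilde. By (E6), $\tilde\nu$ obeys the bound in (E5) at $s=1$. It remains to compare the integrands $v^3$ and $v/\kappa$ in (E3).

- If $\max(v,\tilde v)\le M^3$, all these integrands are $O(M^3)$.
- Otherwise $|\tau-\tilde\tau|\le M^{24}$ at the larger of the two roots. Jensen's inequality gives $\partial(1/\tau)/\partial(\eta^2)\ge1$ for both measures, so $|v^2-\tilde v^2|\le2M^{24}$. Then $|\kappa-\tilde\kappa|\le C(M^{30-12}+M^{24-18})$. Since $\kappa,\tilde\kappa\ge1$, the integrands differ by $O(M^3)$.

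Integrate these bounds over $|x|\le3$, and use (E2) elsewhere. This proves (E5).

Finally, insert (E5) in (E1), first at fixed $H_0$. We obtain
$$(sF_N)'=(1+D)F_N=\frac{N-1}2+O\big(Ns^{-3/2}\,\mathbb E_\xi M^3\big),$$
with the same error bound after applying $D$. Integration gives
$$F_N=\frac{N-1}2-\frac{A(H_0)}s+O\big(Ns^{-3/2}\,\mathbb E_\xi M^3\big),$$
with the same error bound after applying $D$ or $D^2$. The integration constant is $A(H_0)=\lim_{s\to\infty}s^2F_N'$, which is given by (B5). Its average over $H_0$ is $N(N-1)\operatorname{Var}\rho/(2(N+1))$. This proves Eq. (12), and the statement about the curvature follows from Eq. (5).
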